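# Order-Optimal Distributed Safety Filters for Sparse Matrix Control Barrier Functions in Adversarial Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the safety margin that sampled-data agents need to enforce a network-wide matrix inequality when information travels one link per sample and some inputs are adversarial. The network is a fixed graph of bounded degree carrying truthful messages of unrestricted size. The matrix has the sparsity of the graph and satisfies a strict robust barrier condition and Lipschitz bounds. For relative degree one and small sampling period $\Delta$, we characterize the optimal worst-case margin on every graph, up to constant factors. On planar graphs and grids it has order $\min\{\Delta\operatorname{diam},\Delta^{2/3}\}$. It tends to zero uniformly over a family of graphs exactly when the family has Yu's property A. On planar graphs and grids of diameter at least $1/\Delta$, the optimal orders for relative degree two, three, and at least four are $\Delta^{4/3}$, $\Delta^2\log(1/\Delta)$, and $\Delta^2$.

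## I. Introduction

A safety filter must keep the state in a safe set, and it should leave the nominal input alone until the state nears the boundary. Control Barrier Functions (CBFs) are a standard way to build such filters [1]. Under sampling, the filter must act within a boundary layer whose width measures its conservatism [2].

Matrix CBFs (MCBFs) extend this method to safe sets of the form $H(x)\succeq0$ [3], with recent high-order and optimal-decay versions [4], [5]. Usevitch [6] gave MCBF conditions for multi-agent sampled-data systems with adversarial agents and high relative degree. That work is our starting point.

Three questions remain open in this setting. First, [6] supplies every agent with the entire current state at every sample, which is unrealistic in a large multi-hop network. Distributed and local CBF methods [7]–[9] address scalar constraints. A matrix inequality is harder to localize, because it can fail even though its restriction to every neighborhood holds. Work on connectivity therefore estimates a global eigenvector [10], or relays the full state and compensates for the delay heuristically [11]. Second, to our knowledge, no lower bound shows what margin an arbitrary distributed filter must pay for a matrix constraint. Finally, it is not known how this price depends on the relative degree.

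We address these questions for a matrix with the sparsity of a fixed bounded-degree graph. We assume a strict robust barrier condition, Lipschitz bounds, and truthful messages of unrestricted size. The contributions are as follows.

- We define a *coordination time* $\tau$ from the graph and the sampling period $\Delta$. When $\tau$ is below a constant, a distributed filter achieves margin $O(\tau)$. Its total correction is no larger than that of the corresponding centralized filter at an earlier sample (Theorem 1).
- On every graph, we construct a system of relative degree one for which every distributed filter needs margin $\Omega(\tau)$ (Theorem 2). For planar graphs and grids, $\tau$ has order $\min\{\Delta\operatorname{diam},\Delta^{2/3}\}$, so the sampling rate need not grow with the number of agents. Property A characterizes the families of graphs for which this is so at every prescribed margin (Corollary 1).
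- We determine the optimal worst-case margin for every relative degree $r\ge2$ on planar graphs and grids of diameter at least $1/\Delta$, for small $\Delta$ (Theorem 3).

On those large planar graphs and grids, the orders are:

| Information | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|
| Global and instantaneous (achievable) | $\Delta$ | $\Delta^2$ | $\Delta^3$ | $\Delta^r$ |
| One link per sample (optimal) | $\Delta^{2/3}$ | $\Delta^{4/3}$ | $\Delta^2\log(1/\Delta)$ | $\Delta^2$ |

Several tools come from other fields. Lemma 1 is the IMS localization formula [12]. Property A is due to Yu [13]; we use the form in [14], and related quantitative versions appear in [15]. Lemma 3 is a quantitative finite-graph counterpart of Sako's theorem [16] that operator norm localization [17] implies property A. Averaging local solutions is known for static linear programs [18], [19], and indistinguishability arguments are standard in distributed computing [20].

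## II. Notation and Problem Formulation

The Loewner order is denoted $\succeq$, the smallest eigenvalue $\lambda_1$, and the Euclidean or spectral norm $\|\cdot\|$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected, with $N\ge2$ vertices and degrees at most $d$. Its closed ball with center $i$ and real radius $\rho$ is $B(i,\rho)$.

The rows of each matrix are divided among the vertices, each of which owns at least one row. We write $M_{ij}$ for the resulting blocks and $M[B]$ for the principal submatrix on $B\subseteq\mathcal V$. The matrix $\operatorname{diag}(a_i)$ has diagonal blocks $a_iI$. The indicator vector of $B$ is $\mathbf 1_B$, and $I_B=\operatorname{diag}(\mathbf 1_B)$. The symbol $\asymp$ means equality up to constant factors.

### A. Problem Formulation

Let $t_k=k\Delta$ with $0<\Delta\le1$, and write $x_k=x(t_k)$. Agent $i\in\mathcal V$ has locally Lipschitz dynamics

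$$\dot x^i=f^i(x^i)+g^i(x^i)u^i_k+h^i(x^i)w^i_k,\qquad t\in[t_k,t_{k+1}).$$

The control $u^i_k$ lies in a compact convex set $\mathcal U^i$, and the adversarial input $w^i_k$ in a compact set $\mathcal W^i$. The product sets are $\mathcal U$ and $\mathcal W$. The normal and adversarial agents of [6] are the cases $h^i=0$ and $g^i=0$.

The safe set is $S=\{x:H(x)\succeq0\}$, where

$$H(x)=\sum_{e=\{i,j\}\in\mathcal E}H^e(x^i,x^j)\tag{1}$$

and each symmetric matrix $H^e$ vanishes outside the rows and columns of $i$ and $j$. Lower bounds on grounded Laplacians and on information matrices of relative measurements have this form. Ungrounded algebraic connectivity needs a dense correction term and is not covered. Any sum of such edge terms satisfies

$$\Big\|\sum_eY^e\Big\|\le d\max_e\|Y^e\|,\tag{2}$$

because $|\psi^\top Y^e\psi|\le\|Y^e\|(\|\psi_i\|^2+\|\psi_j\|^2)$.

Following [6], fix $r\ge1$ and gains $c_1,\dots,c_r>0$, and set

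$$\Psi_0=H,\qquad\Psi_q=\dot\Psi_{q-1}+c_q\Psi_{q-1},\qquad M=\Psi_{r-1}.$$

These are again sums of edge terms. We assume that the edge terms are continuously differentiable and free of inputs for $q<r$. Define

$$S_\mu=\{x:\Psi_q(x)\succeq\mu I\text{ for }0\le q<r\}.$$

The set $S_0\subseteq S$ is the one rendered invariant in [6], and $S_0=S$ when $r=1$. Variation of constants gives a *comparison principle*: if $\Psi_q\succeq\gamma I$ on a time interval and $\Psi_{q-1}\succeq\gamma'I$ at its start, then $\Psi_{q-1}\succeq\min\{\gamma',\gamma/c_q\}I$ throughout.

**Assumption 1.** There is $\varepsilon>0$ such that, for every $x\in D:=S_{-\varepsilon}$, some $u\in\mathcal U$ satisfies $\Psi_r(x,u,w)\succeq\varepsilon I$ for all $w\in\mathcal W$.

This is a centralized condition, modeled on that of [6]. We quantify over all $w$ because a worst input in the Loewner order need not exist.

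**Assumption 2.** There is $L\ge1$ such that $\|\dot x^i\|,\|M^e\|,\|\dot M^e\|\le L$ on $D\times\mathcal U\times\mathcal W$. For each $w$, both $M^e$ and $\dot M^e$ are $L$-Lipschitz on $D\times\mathcal U$ in the norm $\max_i\max\{\|x^i\|,\|u^i\|\}$. The nominal inputs $\bar u^i_k\in\mathcal U^i$ satisfy $\|\bar u^i_{k+1}-\bar u^i_k\|\le L\Delta$.

Both assumptions are in force throughout. Unless stated otherwise, constants depend only on $d,L,\varepsilon,r,c_1,\dots,c_r$, and on the parameter $\kappa$ where it appears below. They never depend on $N$ or $\Delta$.

**Definition 1.** A *distributed filter* chooses each $u^i_k\in\mathcal U^i$ as a function of the model, the initial data $(x_0,\bar u_0)$, and the samples $(x^j_m,\bar u^j_m)$ with $m+\operatorname{dist}(i,j)\le k$.

This describes agents that exchange one truthful message of unrestricted size per link and sample.

**Definition 2.** A filter has *margin* $\mu>0$ if every run with $x_0\in S_\mu$, under any admissible nominal and adversarial inputs, has two properties:

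1. $x(t)\in S$ for all $t\ge0$;
2. $u_k=\bar u_k$ whenever $x(t)\in S_\mu$ for all $t\le t_k$.

This is an analogue of the physical margin of [2] that assumes nothing about the form of the filter.

**Problem 1.** Find the smallest margin that distributed filters can guarantee under Assumptions 1 and 2, and construct filters that attain it up to a constant factor.

### B. Preliminaries on Localization

A family of *windows* is a finite family of functions $\chi_a:\mathcal V\to[0,1]$ such that each $\chi(i)=(\chi_a(i))_a$ is a unit vector. Its *defect* on an edge is

$$\eta_{ij}=1-\langle\chi(i),\chi(j)\rangle=\tfrac12\|\chi(i)-\chi(j)\|^2 .$$

It has *radius* $R$ if each window is supported in a ball of radius $R$. Windows with a common center can be replaced by the square root of the sum of their squares. By Cauchy–Schwarz, this does not increase any defect. We may therefore index windows by their centers.

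**Definition 3.** For integers $R\ge1$, let $\eta(R)$ be the minimum of $\max_{\{i,j\}\in\mathcal E}\eta_{ij}$ over families of radius $R$. The *coordination time* is

$$\tau=R_*\Delta,\qquad R_*=\min\{R\ge1:\eta(R)\le R\Delta\}.$$

The graph is *$\kappa$-flat* if $\eta(R)\le\kappa/R^2$ for all $R\ge1$.

The function $\eta$ is nonincreasing, is at most $1$, and vanishes at $R=\operatorname{diam}\mathcal G$. Hence $R_*\le\min\{\operatorname{diam}\mathcal G,\lceil1/\Delta\rceil\}$ and $\tau\le2$. Vertices at distance $2R+1$ have orthogonal vectors $\chi(i)$, so the triangle inequality gives

$$\eta(R)\ge(2R+1)^{-2}\ge1/(9R^2)\qquad\text{if }2R<\operatorname{diam}\mathcal G.\tag{3}$$

**Lemma 1.** *Let $Y$ be symmetric, with $\|Y_{ij}\|\le L$ on edges and all other off-diagonal blocks zero. For any windows, the matrices $X_a=\operatorname{diag}(\chi_a(i))$ satisfy*

$$Y\succeq\sum_aX_aYX_a-L\operatorname{diag}\Big(\sum_{j\sim i}\eta_{ij}\Big).$$

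*Proof.* The matrix $Y-\sum_aX_aYX_a$ has blocks $\eta_{ij}Y_{ij}$ on edges and is zero elsewhere. Apply $2|\psi_i^\top Y_{ij}\psi_j|\le L(\|\psi_i\|^2+\|\psi_j\|^2)$. ∎

## III. Main Results

Subsection A constructs a filter with margin $O(\tau)$, and Subsection B proves the matching lower bound. Subsection C evaluates $\tau$ for several classes of networks. Subsection D treats high relative degree.

### A. A Distributed Zero-Order Hold Safety Filter

Fix $R\ge1$ and windows $\chi_a$, supported in $B(a,R)$, with defects at most $\eta=\eta(R)$. For a gain $c\ge c_r$, define

$$\Phi(x,u,w)=\dot M(x,u,w)+cM(x),\qquad\delta=dL\big(9\sqrt\eta+c\eta+4(1+c)LR\Delta\big).$$

The next lemma shows that local solutions can be averaged, even if they disagree completely on overlaps.

**Lemma 2.** *Let $x\in D$ and $\beta\in\mathbb R$. Suppose that for each $a$, the input $v_a\in\mathcal U$ satisfies $\Phi(x,v_a,w)[B(a,R)]\succeq\beta I$ for all $w\in\mathcal W$. Put*

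$$z^i=\sum_a\chi_a(i)^2v^i_a\in\mathcal U^i.\tag{4}$$

*Then $\Phi(x',u,w)\succeq(\beta-\delta)I$ for all $w\in\mathcal W$ and all $(x',u)\in D\times\mathcal U$ within distance $4LR\Delta$ of $(x,z)$, in the norm of Assumption 2.*

*Proof.* Fix $w$. Since $\sum_aX_a^2=I$, we have $\sum_aX_a\Phi(x,v_a,w)X_a\succeq\beta I$.

Fix an edge $e=\{i,j\}$. Put $Y_a=\dot M^e(x,v_a,w)$ and $s_a=|\chi_a(i)^2-\chi_a(j)^2|$. Cauchy–Schwarz gives $\sum_as_a\le2\sqrt{2\eta}\le3\sqrt\eta$. On the rows of $i$ and $j$, the matrix $X_a$ differs from $\chi_a(i)I$ by $|\chi_a(i)-\chi_a(j)|$ in norm. Therefore

$$\|X_aY_aX_a-\chi_a(i)^2Y_a\|\le2Ls_a.$$

Let $Z_a$ be the value of $\dot M^e$ at the controls $(z^i,v^j_a)$. Because $\dot M^e$ is affine in the controls,

$$\sum_a\chi_a(i)^2Y_a=\sum_a\chi_a(i)^2Z_a,\qquad\dot M^e(x,z,w)=\sum_a\chi_a(j)^2Z_a.$$

These two matrices differ by at most $L\sum_as_a$. Thus $\|\dot M^e(x,z,w)-\sum_aX_aY_aX_a\|\le9L\sqrt\eta$. Summing over edges with (2), and applying Lemma 1 to $M$, yields

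$$\Phi(x,z,w)\succeq\big(\beta-dL(9\sqrt\eta+c\eta)\big)I.$$

By Assumption 2 and (2), moving to $(x',u)$ changes $\Phi$ by at most $d(1+c)L\cdot4LR\Delta$. ∎

The filter is defined as follows. For the input at time $t_k$, let $m=\max\{0,k-2R-1\}$. Agent $a$ solves the convex program

$$\begin{aligned}v_a\in\arg\min_{v\in\mathcal U}\ &\sum_j\chi_a(j)^2\|v^j-\bar u^j_m\|^2\\ \text{s.t. }&\Phi(x_m,v,w)[B(a,R)]\succeq\delta I\quad\forall w\in\mathcal W.\end{aligned}\tag{5}$$

Agent $i$ forms $z^i$ by (4) and applies

$$u^i_k=\operatorname{proj}_{\mathcal U^i}\big(\bar u^i_k+z^i-\bar u^i_m\big).\tag{6}$$

Only data and variables in $B(a,R+1)$ enter (5). Gathering the data takes $R+1$ samples and returning the solution takes $R$, so the filter is distributed.

The constraint in (5) is a single linear matrix inequality when Loewner-worst inputs exist, as supposed in [6]. For polytopic $\mathcal W^j$ it is a finite list of them, whose length can be exponential in the size of the ball.

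**Theorem 1.** *If $\delta\le\varepsilon$, then the following hold on every run with $x_0\in S_0$.*

*(a) The programs (5) are feasible, and $x(t)\in S_0$ for all $t\ge0$.*

*(b) The correction is no larger than that of the centralized filter at sample $m$:*

$$\|u_k-\bar u_k\|\le\min\{\|u-\bar u_m\|:u\in\mathcal U,\ \Phi(x_m,u,w)\succeq\delta I\ \ \forall w\in\mathcal W\}.$$

*(c) $u_k=\bar u_k$ whenever $M(x_m)\succeq c^{-1}(\varepsilon+dL)I$.*

*Moreover, there are constants $\tau_0,C>0$ such that, whenever $\tau\le\tau_0$, some choice of $R$ and $c$ gives $\delta\le\varepsilon$ and margin $C\tau$.*

*Proof.* (a) Suppose $x(t)\in S_0$ up to time $t_k$. We have $\Phi=\Psi_r+(c-c_r)M$ and $M(x_m)\succeq0$, so the input from Assumption 1 is feasible for every program (5).

Projection is nonexpansive, so $\|u^i_k-z^i\|\le\|\bar u^i_k-\bar u^i_m\|\le4LR\Delta$. For $t\in[t_k,t_{k+1}]$, as long as the run stays in $D$, we also have $\|x^i(t)-x^i_m\|\le4LR\Delta$. Lemma 2 gives $\dot M+cM\succeq0$. Hence $M\succeq0$, and the comparison principle gives $x(t)\in S_0$. Since $S_0$ lies in the interior of $D$ and speeds on $D$ are bounded, the run continues in $S_0$ to $t_{k+1}$.

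(b) A centralized minimizer $u_*$ is feasible for every program (5). Nonexpansiveness, convexity and optimality of $v_a$ give

$$\|u_k-\bar u_k\|^2\le\sum_{a,i}\chi_a(i)^2\|v^i_a-\bar u^i_m\|^2\le\sum_{a,i}\chi_a(i)^2\|u_*^i-\bar u^i_m\|^2=\|u_*-\bar u_m\|^2.$$

(c) In this case $\Phi(x_m,\bar u_m,w)\succeq\varepsilon I$ by (2), so the minimum in (b) is zero.

Finally, take $R=R_*$ and $c=\varepsilon/(18dL^2\tau)$. For small $\tau_0$ we have $c\ge\max\{1,c_r\}$ and

$$\delta\le9dL\sqrt\tau+9dL^2c\tau\le\varepsilon.$$

Parts (a) and (c) give the margin. ∎

### B. An Adversarial Lower Bound on Every Graph

Call a symmetric $N\times N$ matrix $A$ a *test matrix* if it is positive semidefinite and singular, $A_{ii}\le d$, $|A_{ij}|\le1$ on edges, and all other entries vanish. The associated *test system* has states $x^i=(y^i_0,\dots,y^i_{r-1})$ and dynamics

$$\dot y^i_{q-1}=y^i_q-y^i_{q-1}\quad(1\le q\le r),\qquad y^i_r:=u^i+w^i,$$

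with $u^i\in[0,2]$ and $w^i\in[-1,1]$. Its barrier function is

$$H=\operatorname{blkdiag}\big(A+\operatorname{diag}(y^i_0),\ 4I-\operatorname{diag}(y^i_0)\big),$$

where agent $i$ owns the $i$th row of each block.

With all $c_q=1$, the matrix $\Psi_q$ is $H$ with $y_q$ in place of $y_0$. Thus $u^i=2$ verifies Assumption 1 with $\varepsilon=1$. On $D$ all state coordinates lie in $[-d-1,5]$, so Assumption 2 holds with $L$ depending only on $d$ and $r$.

We first show that the localization error $\eta(R)$ is realized by a test matrix.

**Lemma 3.** *For each $R\ge1$, there is a test matrix with $A[B(v,R)]\succeq\eta(R)I$ for all $v\in\mathcal V$.*

*Proof.* Write $\eta=\eta(R)$. Let $\mathcal Z$ be the convex hull of the matrices $\xi\xi^\top$, where $\xi\in\mathbb R^N$ is a unit vector supported in a ball of radius $R$. This set is compact. For $Z\in\mathcal Z$ and a probability vector $\pi$, put

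$$F(\pi,Z)=\sum_{\{i,j\}\in\mathcal E}\min\{\pi_i,\pi_j\}(Z_{ii}+Z_{jj}-2Z_{ij})-\eta\sum_i\pi_iZ_{ii}.$$

This function is continuous, concave in $\pi$, and linear in $Z$.

Suppose some $Z$ has $F(\pi,Z)<0$ for all $\pi$. Point masses give $Z_{ii}>0$ for all $i$. The uniform distribution on the endpoints of an edge gives

$$2Z_{ij}>(1-\eta)(Z_{ii}+Z_{jj})\ge2(1-\eta)\sqrt{Z_{ii}Z_{jj}}.$$

Write $Z=\sum_a\xi_a\xi_a^\top$, with each $\xi_a$ supported in a ball of radius $R$. The windows $\chi_a(i)=|\xi_a(i)|/\sqrt{Z_{ii}}$ then have every defect below $\eta$, contradicting Definition 3.

By the minimax theorem, some $\pi$ therefore has $F(\pi,Z)\ge0$ for all $Z\in\mathcal Z$. Define $A$ by

$$\psi^\top A\psi=\sum_{\substack{\{i,j\}\in\mathcal E\\ \pi_i\pi_j>0}}\min\{\pi_i,\pi_j\}\Big(\frac{\psi_i}{\sqrt{\pi_i}}-\frac{\psi_j}{\sqrt{\pi_j}}\Big)^2+\sum_{i:\,\pi_i=0}\psi_i^2.$$

This is a test matrix with kernel vector $(\sqrt{\pi_i})_i$. Given $\psi$ supported in a ball of radius $R$, put $\xi_i=\psi_i/\sqrt{\pi_i}$ where $\pi_i>0$, and $\xi_i=0$ elsewhere. Then $F(\pi,\xi\xi^\top)\ge0$ and $\eta\le1$ give $\psi^\top A\psi\ge\eta\|\psi\|^2$. ∎

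The adversary will use a dangerous attack that each agent mistakes for a harmless one. Fix $0<\mu\le1$. Start the test system with all $y^i_q=\mu$, which is a state in $S_\mu$, and take all nominal inputs equal to $\mu$.

An *attack* is a sequence $\phi_0=0,\phi_1,\dots,\phi_n\in\mathbb R^N$ with

$$\|\phi_k\|_\infty\le1/3,\qquad\|\phi_{k+1}-\phi_k\|_\infty\le\Delta/3.$$

It is implemented by $w_k=-\phi_k-(\phi_{k+1}-\phi_k)/(1-e^{-\Delta})$, which is admissible because $1-e^{-\Delta}\ge\Delta/2$. Under nominal inputs, $y^i_{r-1}(t)=\mu-\phi^i(t)$, where $\phi(t)$ moves along the segment from $\phi_k$ to $\phi_{k+1}$ during $[t_k,t_{k+1}]$.

**Lemma 4.** *Consider a distributed filter with margin $\mu\le1$ for a test system, and an attack $\phi$ of length $n$. Suppose each agent $v$ has a decoy, meaning an attack $\tilde\phi$ of length $n$ such that*

$$\operatorname{diag}(\tilde\phi_k)\preceq A\ \text{ for all }k,\qquad\tilde\phi^j_k=\phi^j_k\ \text{ whenever }k+\operatorname{dist}(v,j)<n.$$

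*Then under $\phi$, all agents apply their nominal inputs on $[0,t_n)$.*

*Proof.* Under a decoy, nominal inputs keep $M\succeq\mu I$. By the comparison principle they keep the state in $S_\mu$. Induction on the samples and Definition 2 show that the filter applies nominal inputs throughout each decoy run.

Now suppose all inputs under $\phi$ were nominal before $t_k$, where $k<n$. The samples available to agent $v$ at $t_k$ are then identical to those in its decoy run. Hence $v$ applies its nominal input at $t_k$. This holds for every $v$ and completes the induction. ∎

**Theorem 2.** *For every $\mathcal G$, $\Delta\le1$ and $r\ge1$, there is a test system with the following property. Every distributed filter that has margin $\mu$ and keeps runs from $S_\mu$ inside $S_0$ satisfies*

$$\mu\ge\frac{\tau}{1080\,d}.$$

*For $r=1$, this applies to every distributed filter with margin $\mu$.*

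*Proof.* Since $\tau\le2$, we may assume $\mu\le1$. If $R_*\le2$, apply Lemma 4 with $A=0$, $n=1$, $\phi_1=(\Delta/3)\mathbf 1_{\mathcal V}$ and zero decoys. Then $M(x_1)\succeq0$ forces $\mu\ge\Delta/3\ge\tau/6$.

Otherwise let $R=\lceil R_*/2\rceil-1$. Then

$$R\ge R_*/4,\qquad2R<\operatorname{diam}\mathcal G,\qquad\eta:=\eta(R)>R\Delta.$$

Take $A$ from Lemma 3, and put $n=\lfloor R/2\rfloor+1\le R$.

Fix $v$ and let $B=B(v,n-1)$. Let $\theta_i$ equal $0$ for $\operatorname{dist}(v,i)\le n$, equal $\pi/2$ for $\operatorname{dist}(v,i)\ge R+1$, and be linear in the distance in between. The two windows $\cos\theta_i$ and $\sin\theta_i$ have defects at most $5/R^2$, and zero defect on edges meeting $B$. The first is supported in $B(v,R)$ and equals $1$ on $B$. Lemma 1 and (3) give

$$A\succeq\eta I_B-5dR^{-2}I_{\mathcal V\setminus B}\succeq\eta\,(I_B-KI_{\mathcal V\setminus B}),\qquad K=45d.\tag{7}$$

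Define

$$\phi_k=\frac{k\Delta}{3K}\mathbf 1_{\mathcal V},\qquad\tilde\phi_k=\frac{k\Delta}{3K}(\mathbf 1_B-K\mathbf 1_{\mathcal V\setminus B}),\qquad0\le k\le n.$$

Since $n\Delta<\eta\le1$, both are attacks. By (7) and $A\succeq0$, the second is a decoy for $v$. By Lemma 4, under $\phi$ the first block of $M(x_n)$ is $A+(\mu-n\Delta/(3K))I$. Since $A$ is singular,

$$\mu\ge\frac{n\Delta}{3K}\ge\frac{\tau}{24K}.\qquad∎$$

**Remark 1.** The test agents have both kinds of input only for convenience. One may let $w^i$ drive a purely adversarial leaf attached to a normal agent $i$, with $y^i$ the sum of their two states. By linearity, the same attacks and decoys apply.

### C. Optimal Margins for Classes of Networks

For $r=1$ and $\tau\le\tau_0$, Theorems 1 and 2 identify $\tau$ as the order of the optimal worst-case margin. For $\tau>\tau_0$, Theorem 2 bounds that margin below by a constant. It remains to evaluate $\tau$.

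**Corollary 1.**

*(a) On $\kappa$-flat graphs, $\tau\asymp\min\{\Delta\operatorname{diam}\mathcal G,\Delta^{2/3}\}$. Planar graphs are $\kappa$-flat for a universal $\kappa$. Graphs with $|B(i,2\rho)|\le\kappa_0|B(i,\rho)|$ for all $i$ and $\rho$, such as grids of fixed dimension, are $8\kappa_0$-flat.*

*(b) On every graph, $\tau\le5(\Delta\log 2N)^{2/3}$.*

*(c) If the Laplacian of $\mathcal G$ has second smallest eigenvalue at least $\gamma>0$, then $\tau\asymp\min\{1,\Delta\log N\}$, with constants depending on $d$ and $\gamma$.*

*(d) For a family of graphs, $\sup_{\mathcal G}\tau\to0$ as $\Delta\to0$ if and only if $\sup_{\mathcal G}\eta(R)\to0$ as $R\to\infty$. The latter condition is property A, taken uniformly over the family [14].*

*Proof.* We use the following fact. If nonzero nonnegative vectors satisfy $\|\xi(i)-\xi(j)\|\le\theta\|\xi(i)\|$ on edges, then normalizing them gives windows with defects at most $2\theta^2$.

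(a) Flatness gives $R_*\le\lceil(\kappa/\Delta)^{1/3}\rceil$, and always $R_*\le\operatorname{diam}\mathcal G$. By (3), either $2R_*\ge\operatorname{diam}\mathcal G$ or $9R_*^3\Delta\ge1$. This proves the estimate.

Under the volume condition, take $\xi_a(i)=(R-\operatorname{dist}(a,i))_+$. Then $\|\xi(i)\|^2\ge R^2|B(i,R/2)|/4$, while $\|\xi(i)-\xi(j)\|^2\le|B(i,R)|$ on edges.

For planar graphs we use the padded decomposition theorem [21], [22]. There is a universal $\beta_0>0$ such that, for each $R$, some random partition $\mathcal P$ has parts of diameter at most $R$ and keeps each ball $B(i,\beta_0R)$ in one part with probability at least $1/2$. For each partition $\mathcal P$ and part $Q$, set

$$\xi_{\mathcal P,Q}(i)=\sqrt{\Pr(\mathcal P)}\,\min\{\operatorname{dist}(i,\mathcal V\setminus Q),\beta_0R\}.$$

Then $\|\xi(i)\|^2\ge\beta_0^2R^2/2$, while $\|\xi(i)-\xi(j)\|^2\le2$ on edges.

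(b) We show that $\eta(R)\le32\theta^2$ for $\theta=\log(2N)/R$, and may assume $\theta\le1$. Put $E_a(i)=e^{-\theta\operatorname{dist}(a,i)}$ and $\xi_a(i)=(E_a(i)-1/(2N))_+$. Then $\|\xi(i)\|\ge1/2$, so $\|E(i)\|\le2\|\xi(i)\|$. On edges,

$$\|\xi(i)-\xi(j)\|\le2\theta\|E(i)\|\le4\theta\|\xi(i)\|.$$

Now use $R_*\le\lceil(\kappa/\Delta)^{1/3}\rceil$ with $\kappa=32\log^2(2N)$.

(c) The Laplacian $\Lambda$ satisfies $\Lambda[B]\succeq(\gamma/2)I$ whenever $|B|\le N/2$. If $(d+1)^R\le N/2$, Lemma 1 and singularity of $\Lambda$ therefore give $\eta(R)\ge\gamma/(2d)$. This proves the lower bound. The upper bound follows from $\tau\le2$ and the estimate $\operatorname{diam}\mathcal G=O(\log N)$ for such graphs [23].

(d) For every $R$, Definition 3 gives $\eta(\lceil1/\Delta\rceil)\le\tau\le\Delta+\max\{R\Delta,\eta(R)\}$. ∎

**Remark 2.** The exponent $2/3$ is caused by off-diagonal blocks. If $M$ is block diagonal, then $M=\sum_aX_aMX_a$ and the term $c\eta$ disappears from $\delta$. On flat graphs, a fixed $R$ and $c\asymp1/\Delta$ then give margin $O(\Delta)$.

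### D. Systems with High Relative Degree

By Theorem 2, keeping the state in $S_0$ costs order $\tau$ at every relative degree. For $r\ge2$, however, $M$ may become indefinite briefly while $H$ stays positive semidefinite. Exploiting this requires information from all distance scales at once, so we first localize with a variable radius.

**Lemma 5.** *Let $\mathcal G$ be $\kappa$-flat and $Y$ be as in Lemma 1. If $\rho_i\ge4$ for all $i$ and $|\rho_i-\rho_j|\le1$ on edges, then for a constant $C_1$,*

$$Y\succeq\operatorname{diag}\big(\lambda_1(Y[B(i,\rho_i)])-C_1/\rho_i^2\big).$$

*Proof.* For integers $s\ge2$, let $\chi^s$ be optimal windows of radius $2^{s-2}$. Put $\omega_s(i)=\cos(\frac\pi2(\log_2\rho_i-s))$ if $|\log_2\rho_i-s|<1$, and $\omega_s(i)=0$ otherwise. Each $\omega(i)$ is a unit vector, and $\|\omega(i)-\omega(j)\|\le\pi/\rho_i$ on edges.

Consider the windows $\omega_s\chi^s_a$. If $\omega_s(i)>0$, then $\rho_i/8<2^{s-2}<\rho_i/2$. By flatness and the triangle inequality, their defects are at most $(\pi+8\sqrt{2\kappa})^2/(2\rho_i^2)$.

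If the support $W$ of one of these windows contains $i$, then $W\subseteq B(i,\rho_i)$. Hence $\lambda_1(Y[W])\ge\lambda_1(Y[B(i,\rho_i)])$. The diagonal matrix $X$ of this window satisfies $XYX\succeq\lambda_1(Y[W])X^2$. Summing over windows and applying Lemma 1 gives the result. ∎

Define

$$\nu_2=\Delta^{4/3},\qquad\nu_3=\Delta^2\log(1/\Delta),\qquad\nu_r=\Delta^2\quad(r\ge4).$$

**Theorem 3.** *Let $r\ge2$. There are constants $\Delta_0,C>0$ such that the following hold for $\Delta\le\Delta_0$.*

*(a) If $\mathcal G$ is $\kappa$-flat, there is a distributed filter with margin $\mu\le C\nu_r$. It modifies an input only if $M\not\succeq\mu I$ at a sample within the preceding two time units.*

*(b) If $\operatorname{diam}\mathcal G\ge1/\Delta$, there is a test system for which every distributed filter with margin $\mu$ has $\mu\ge\nu_r/C$.*

In both proofs put $R_1=\Delta^{-1/3}$ and $\tau_1=R_1\Delta=R_1^{-2}$. We reduce $\Delta_0$ as needed, and in particular assume $R_1\ge4$.

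*Proof of (a).* Let $0<\mu\le\tau_1$. The constants below do not depend on $\mu$.

**The filter.** Take $c=c_r$. By flatness, a constant radius $R$ gives $\delta\le\varepsilon/2$. At every sample, solve (5) with $\varepsilon$ in place of $\delta$, and call the average (4) the *backup input* $z_k$. As long as the run stays in $D$, Assumption 1 gives feasibility, and Lemma 2 gives

$$\Psi_r(x(t),z_k,w)\succeq(\varepsilon/2)I\qquad\text{for }t\in[t_k,t_{k+1}),\ w\in\mathcal W.$$

Agent $i$ applies $z^i_k$ if

$$M(x_{k-n})[B(i,n-1)]\not\succeq\mu I\quad\text{for some }1\le n\le\min\{k,2/\Delta\}.\tag{8}$$

Otherwise it applies $\bar u^i_k$. This rule is distributed, and it intervenes only as stated in the theorem. It remains to prove safety. We use two facts.

*Alarm.* If $M(x_m)[B(i,\rho)]\not\succeq\mu I$, then for any $\rho'\ge0$, all agents of $B(i,\rho'+1)$ use the backup during $[t_m+(\rho+\rho'+3)\Delta,\ t_m+2]$. Indeed, at those times their balls in (8), with $n=k-m$, contain $B(i,\rho)$.

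*Recovery.* Let $B=B(i,\rho)$ and $b=\varepsilon e^{-c_r}/2$. Suppose $M[B]\succeq-\gamma I$ at time $s$, where $\gamma\ge0$, and all agents of $B(i,\rho+1)$ use the backup on $[s,s+\theta]$. Integrating $(\dot M+c_rM)[B]\succeq(\varepsilon/2)I$ gives $M[B]\succeq(b\min\{\theta,1\}-\gamma)I$ at time $s+\theta$.

**Step 1: violations are shallow.** Fix $i$ and a time $t$ up to which the run stays in $D$. Let $B=B(i,R_1)$, and let $t_m\le t$ be the last sample with $M[B]\succeq\mu I$. It exists because $x_0\in S_\mu$.

Every later sample up to $t$ raises an alarm. Since $(2R_1+4)\Delta\le3\tau_1\le2$, the agents of $B(i,R_1+1)$ use the backup at all times between $t_m+3\tau_1$ and $t$. Recovery and $\|\dot M\|\le dL$ give $M(x(t))[B]\succeq-3dL\tau_1I$. Lemma 5 with $\rho_i=R_1$ then yields

$$M(x(t))\succeq-C_2\tau_1I.\tag{9}$$

By comparison, $\Psi_q\succeq-O(\tau_1)I$ for all $q<r$. The run therefore never leaves $D$, exists for all time, and always satisfies (9).

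**Step 2: violations are followed by recovery.** For $t\in[t_k,t_{k+1})$, let $\sigma_i(t)$ be the minimum of $1/\Delta$ and all numbers

$$\rho+k+1-m\quad\text{with integers }\rho\ge0,\ 0\le m\le k+1,\ \text{ such that }M(x_m)[B(i,\rho)]\not\succeq\mu I.$$

This is a space-time distance to the nearest alarm, used only in the analysis. It changes by at most $1$ across an edge. Set $\rho_i(t)=\max\{R_1,\sigma_i(t)/8\}$ and

$$V_i(t)=\lambda_1\big(M(x(t))[B(i,\rho_i(t))]\big)-C_1/\rho_i(t)^2-\mu.$$

Lemma 5 gives $M(x(t))-\mu I\succeq\operatorname{diag}(V_i(t))$. We claim that

$$V_i(t)\ge-C_3/\rho_i(t)^2\ge-C_3\tau_1,\tag{10}$$

$$V_i(s+\theta)\ge b\theta/2-C_4\tau_1\qquad\text{if }64\Delta\rho_i(s)\le\theta\le1.\tag{11}$$

If $\rho_i(t)=R_1$, then (10) follows from (9). Otherwise $\sigma_i(t)=8\rho_i(t)>\rho_i(t)+1$, so $M[B(i,\rho_i(t))]\succeq\mu I$ at both $t_k$ and $t_{k+1}$. All inputs are constant between these samples, so $\dot M$ is $dL^2$-Lipschitz in time there. Thus $M$ differs from its linear interpolant by at most $dL^2\Delta^2\le dL^2/\rho_i(t)^2$. This proves (10).

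For (11), let $s\in[t_k,t_{k+1})$. We have $\sigma_i(s)\le\theta/(8\Delta)<1/\Delta$, so there is an alarm $(\rho,m)$ with $(\rho+k+1-m)\Delta\le\theta/8$. Note that $\theta\ge256\Delta$. The same alarm gives $\sigma_i(s+\theta)\le2\theta/\Delta$, and hence $\rho':=\rho_i(s+\theta)\le\theta/(4\Delta)$. Moreover,

$$t_m+(\rho+\rho'+3)\Delta\le s+4\Delta+3\theta/8\le s+\theta/2,\qquad t_m+2\ge s+\theta.$$

The agents of $B(i,\rho'+1)$ therefore use the backup on $[s+\theta/2,s+\theta]$. Recovery and (9) give (11).

Choose a constant $K\ge1$ with $bK/2-C_4\ge2^{r-1}C_3$. Write $V_i=V_i^+-V_i^-$ for the decomposition into positive and negative parts. For all $s\ge0$ and $K\tau_1\le\theta\le1$,

$$V_i^-(s)\le64^2C_3\,\Delta^2/\theta^2+2^{1-r}V_i^+(s+\theta).\tag{12}$$

Indeed, if $64\Delta\rho_i(s)>\theta$, the first term suffices by (10). Otherwise the second suffices by (10) and (11).

**Step 3: recovery compensates for the violations.** Let $\Gamma$ be the convolution of $e^{-c_1a},\dots,e^{-c_{r-1}a}$ on $a\ge0$. Rescaling the convolution integral to the unit simplex shows that $\Gamma(a)/a^{r-2}$ is nonincreasing and at most $e^{-a\min_qc_q}$.

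Split the forcing $M$ of the linear chain $\Psi_0,\dots,\Psi_{r-2}$ into $\mu I$ and $M-\mu I$. Linearity, comparison and $x_0\in S_\mu$ give

$$H(x(t))\succeq\operatorname{diag}\Big(c_*\mu+\int_0^t\Gamma(t-s)V_i(s)\,ds\Big),\qquad c_*=\prod_{q<r}\min\{1,1/c_q\}.$$

For $t-s\ge2K\tau_1$, apply (12) with $\theta(s)=\min\{(t-s)/2,1\}$. The map $s'=s+\theta(s)$ takes values in $[0,t]$ and has slope at least $1/2$. Also $t-s\ge t-s'\ge(t-s)/2$, so $\Gamma(t-s)\le2^{r-2}\Gamma(t-s')$. The last term of (12) therefore contributes at most $\int_0^t\Gamma(t-s')V_i^+(s')\,ds'$, which the positive part cancels.

Using (10) for the remaining $s$, we obtain

$$\int_0^t\Gamma(t-s)V_i(s)\,ds\ge-C_3\tau_1\int_0^{2K\tau_1}\Gamma(a)\,da-64^2C_3\Delta^2\int_{2K\tau_1}^\infty\frac{\Gamma(a)\,da}{\min\{a/2,1\}^2}.$$

The first term is $O(\tau_1^r)$. The last integral is $O(1/\tau_1)$ for $r=2$, $O(\log(1/\tau_1))$ for $r=3$, and $O(1)$ for $r\ge4$. The right side is thus at least $-C_5\nu_r$. The choice $\mu=C_5\nu_r/c_*$ satisfies $\mu\le\tau_1$ for small $\Delta$ and gives $H(x(t))\succeq0$. ∎

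*Proof of (b).* We may assume $\mu\le1$. Let $P$ be a shortest path between two vertices at distance $\operatorname{diam}\mathcal G$. Let $A$ be the Laplacian of $P$, extended by zeros. This is a test matrix.

Fix $v\in\mathcal V$ and $1\le\rho\le1/(10\Delta)$, and put $J=P\cap B(v,2\rho)$. Since $P$ is a shortest path, $J$ lies in a subpath with $l\le5\rho$ vertices. Enlarge this subpath to one with $2l$ vertices. Within the larger subpath, match each $j\in J$ to a distinct $j'\notin J$. Cauchy–Schwarz along the path gives $\psi_j^2\le2\psi_{j'}^2+4l\,\psi^\top A\psi$. Summing over $J$ yields

$$I_J-2I_{P\setminus J}\preceq100\rho^2A.\tag{13}$$

The attack deepens as the time left for communication shrinks. Put

$$n=\lfloor1/(20\Delta)\rfloor,\qquad\rho_k=n-k+R_1,\qquad\alpha_k=(\rho_k^{-2}-\rho_0^{-2})/100,\qquad\phi_k=\alpha_k\mathbf 1_P.$$

For small $\Delta$ we have $\rho_0\le1/(10\Delta)$. Let $\zeta$ equal $1$ on $[0,1]$, equal $-2$ on $[2,\infty)$, and be linear in between. For agent $v$, define

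$$\tilde\phi^j_k=\alpha_k\,\zeta(\operatorname{dist}(v,j)/\rho_k)\quad(j\in P),\qquad\tilde\phi^j_k=0\quad(j\notin P).$$

In one step, $\alpha_k$ changes by at most $2\rho_{k+1}^{-3}/100$, and the factor $\zeta$ by at most $6/\rho_{k+1}$. Since $\rho_{k+1}^{-3}\le\Delta$, the increments of $\phi$ and $\tilde\phi$ are at most $\Delta/10$. Their entries are at most $1/50$ in magnitude, so both are attacks. They agree when $k+\operatorname{dist}(v,j)<n$, and (13) gives $\operatorname{diag}(\tilde\phi_k)\preceq A$. By Lemma 4, no agent intervenes before $t_n$ under $\phi$.

For small $\Delta$ we have $t_n\ge1/25$. Let $2\tau_1\le a\le1/100$ and $t_n-a\in[t_k,t_{k+1})$. Then $\rho_k\Delta\le2a$ and $\rho_0\Delta\ge4a$. Hence, for $j\in P$,

$$\phi^j(t_n-a)\ge\alpha_k\ge\frac{3\Delta^2}{1600\,a^2}.$$

All agents of $P$ share the final value

$$y^j_0(t_n)=\mu-\int_0^{t_n}\frac{a^{r-2}e^{-a}}{(r-2)!}\,\phi^j(t_n-a)\,da.$$

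Since $A\mathbf 1_P=0$, safety requires this value to be nonnegative. As $\phi^j\ge0$,

$$\mu\ge\frac{\Delta^2}{1600\,(r-2)!}\int_{2\tau_1}^{1/100}a^{r-4}\,da\ge\nu_r/C.\qquad∎$$

**Remark 3.** With instantaneous global information, margin $O(\Delta^r)$ is achievable. Apply the input from Assumption 1 exactly when $x_k\notin S_\mu$. For small $\mu$ and $\Delta$, after the last sample in $S_\mu$, the eigenvalue $\lambda_1(M)$ falls below $\mu$ by $O(\Delta)$ for a time $O(\Delta)$. Integrating against $\Gamma$ when $r\ge2$ gives $H\succeq(c_*\mu-O(\Delta^r))I$. The saturation at $\Delta^2$ in Theorem 3 is therefore a cost of communication.

## IV. Conclusion

This paper determined the order of the worst-case margin needed to enforce a sparse matrix barrier condition with one communication hop per sample. For relative degree one, it is the coordination time on every bounded-degree graph, whenever that time is small. For higher relative degree on flat graphs of large diameter, it improves until it saturates at $\Delta^2$. Time-varying graphs, bounded message sizes, and adversaries that corrupt messages are not treated here and are natural next steps.
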